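# Strong Convergence of the Modified Mann Iteration for Strict Pseudocontractions: A Proof by Weighted Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, direct proof is given of the strong convergence theorem of Hu, Lin, and Wang for the modified Mann iteration. The theorem concerns $\lambda$-strict pseudocontractions with respect to $p$ that have a fixed point, in $p$-uniformly convex Banach spaces with a uniformly Gâteaux differentiable norm, under a bound on $\lambda$ and control conditions on the parameters. The limit is found by minimizing a weighted mean of the $p$th powers of the distances to the iterates. No implicit approximating path, duality mapping, Banach limit, or weak compactness is used, and two of the original hypotheses are not needed.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $E\neq\{0\}$, $p>1$, and $\mathrm{Fix}(T)$ is the fixed point set of a mapping $T:C\to C$. Given $\lambda\in[0,1)$, one calls $T$ a *$\lambda$-strict pseudocontraction with respect to $p$* when

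$$
\|Tx-Ty\|^p\le\|x-y\|^p+\lambda\|(I-T)x-(I-T)y\|^p,\qquad x,y\in C. \tag{1.1}
$$

The case $p=2$ goes back to Browder and Petryshyn [1], and $\lambda=0$ gives the nonexpansive mappings. A *$k$-contraction* is a mapping with Lipschitz constant $k\in(0,1)$.

In 2007, Marino and Xu [2] proved weak convergence of Mann's iteration for strict pseudocontractions in Hilbert spaces. Hu and Wang [3] later treated the class (1.1) in $p$-uniformly convex spaces.

In 2010, Hu, Lin, and Wang [4] obtained strong convergence by inserting a contraction $f:C\to C$, in the spirit of Halpern [5] and Moudafi [6]. Their scheme is

$$
x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_n\bigl(\beta_nf(x_n)+(1-\beta_n)x_n\bigr),\qquad T_n=(1-\xi_n)I+\xi_nT. \tag{1.2}
$$

Their proof first gets asymptotic regularity from a lemma of Suzuki [7]. It then obtains the candidate limit from another strong convergence theorem, that of Reich [8] and Xu [9] for the implicit path $z_t=tf(z_t)+(1-t)Sz_t$ of a nonexpansive mapping $S$. Finally, it compares the iterates with this path through the duality mapping and applies Xu's lemma on recursive inequalities [10].

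For closely related schemes, Song and Wang [11] and Aoyama and Toyoda [12] avoid the first of these steps by using Maingé's subsequence lemma [13]; see also Saejung [14]. These are the simplest earlier arguments known to us. The proofs in [11, 12] still quote the convergence of the implicit path and the lemma comparing the iterates with it.

Our aim is to prove the theorem of [4] from the iteration alone. The simplification has three aspects.

1. There is no auxiliary path, so there is no second convergence theorem to prove and no comparison with it.
2. The residuals need only tend to zero in a weighted mean. This takes one inequality, and the lemmas of Suzuki and Maingé are not needed.
3. The only result quoted is the convexity inequality that defines the constant $c_p$ in the statement.

The fixed point property of $C$ and the condition $|\xi_{n+1}-\xi_n|\to0$, both assumed in [4], are not used. The upper bound on $\xi_n$ is understood to hold for every $n$, as it is in the proof in [4]. Remark 3.4 shows that a bound on $\inf_n\xi_n$ alone does not suffice.

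The minimization below is a variant of Edelstein's asymptotic center [15]. Moving such a center slightly toward the anchor is the device behind the proofs of Reich [8] and Morales [16] for the implicit path; see the account in [17]. What appears to be new is to form the center of the explicit iterates with weights generated by the iteration itself. With these weights a single estimate, (3.11), gives convergence of the whole sequence.

## 2. Preliminaries

The space $E$ is *$p$-uniformly convex* if there is $a>0$ such that $1-\|(x+y)/2\|\ge a\|x-y\|^p$ for all unit vectors $x,y$. Its norm is *uniformly Gâteaux differentiable* if, for each unit vector $v$, the quotient

$$
d_t(x)=\frac{\|x+tv\|-\|x\|}{t} \tag{2.1}
$$

converges as $t\to0$, uniformly over unit vectors $x$.

**Lemma 2.1** (Xu [18, Theorem 1]). *If $E$ is $p$-uniformly convex, there is $c_p>0$ such that, for $x,y\in E$ and $s\in[0,1]$,*

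$$
\|(1-s)x+sy\|^p\le(1-s)\|x\|^p+s\|y\|^p-c_p\bigl(s^p(1-s)+s(1-s)^p\bigr)\|x-y\|^p. \tag{2.2}
$$

Here $p\ge2$, as usual. No such constant exists for $p<2$: for $s=1/2$ and $x,y=(1\pm h)e$ with $\|e\|=1$, inequality (2.2) gives $c_ph^p=O(h^2)$ as $h\downarrow 0$. Hence $s^{p-1}+(1-s)^{p-1}\ge2^{2-p}$, and with $c:=2^{2-p}c_p$ we have

$$
\|(1-s)x+sy\|^p\le(1-s)\|x\|^p+s\|y\|^p-c\,s(1-s)\|x-y\|^p. \tag{2.3}
$$

Smoothness is used only through the following standard fact.

**Lemma 2.2.** *If the norm of $E$ is uniformly Gâteaux differentiable, $B\subset E$ is nonempty and bounded, and $v\in E$, then*

$$
\omega(t):=\sup_{x\in B}\frac{\|x+tv\|^p+\|x-tv\|^p-2\|x\|^p}{t}\longrightarrow0\qquad\text{as }t\downarrow0. \tag{2.4}
$$

*Proof.* We may assume $\|v\|=1$, so that $|d_t|\le1$. By the mean value theorem for $s\mapsto s^p$, the quotient in (2.4) equals $p\|x\|^{p-1}(d_t(x)-d_{-t}(x))+o(1)$, uniformly on $B$. Let $\varepsilon>0$. For $\|x\|\le\varepsilon$, the main term has modulus at most $2p\varepsilon^{p-1}$. On the rest of $B$ it tends to zero uniformly, because $d_t(x)=d_{t/\|x\|}(x/\|x\|)$. $\square$

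Given $\{\delta_n\}\subset(0,1)$, define the *weighted means* of a real sequence $\{u_n\}$ by

$$
\bar u_1=u_1,\qquad \bar u_{n+1}=(1-\delta_n)\bar u_n+\delta_nu_n. \tag{2.5}
$$

Each $\bar u_n$ is a convex combination of $u_1,\dots,u_n$ whose coefficients do not depend on $\{u_n\}$. The next lemma isolates the computation underlying the recursion lemma of [10].

**Lemma 2.3.** *If $\sum_n\delta_n=\infty$ and $a_{n+1}\le(1-\delta_n)a_n+\delta_nu_n$ for all large $n$, then $a_n\le\bar u_n+o(1)$.*

*Proof.* For large $n$ we have $a_{n+1}-\bar u_{n+1}\le(1-\delta_n)(a_n-\bar u_n)$, and $\prod_{n\ge m}(1-\delta_n)=0$ for every $m$. $\square$

## 3. Main Results

**Theorem 3.1.** *Suppose that $E$ is $p$-uniformly convex with a uniformly Gâteaux differentiable norm, and that $C\subset E$ is nonempty, closed, and convex. Suppose that $T:C\to C$ satisfies (1.1) with $0\le\lambda<\min\{1,2^{2-p}c_p\}$, that $\mathrm{Fix}(T)\ne\emptyset$, and that $f:C\to C$ is a $k$-contraction. Put $\xi=1-2^{p-2}\lambda/c_p$, and take $\{\alpha_n\},\{\beta_n\},\{\xi_n\}\subset(0,1)$ such that*

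(i) $0<\liminf_n\alpha_n\le\limsup_n\alpha_n<1$;

(ii) $\beta_n\to0$ *and* $\sum_n\beta_n=\infty$;

(iii) $\inf_n\xi_n>0$ *and* $\xi_n\le\xi$ *for all* $n$.

*Then, for every $x_1\in C$, the sequence (1.2) converges in norm to a point of $\mathrm{Fix}(T)$.*

*Proof.* Set

$$
\begin{gathered}
S=(1-\xi)I+\xi T,\qquad y_n=\beta_nf(x_n)+(1-\beta_n)x_n,\qquad a_n(z)=\|x_n-z\|^p,\\
\kappa=\frac{1-k}{2},\qquad \delta_n=\kappa(1-\alpha_n)\beta_n.
\end{gathered} \tag{3.1}
$$

By (i) and (ii), $\delta_n\to0$ and $\sum_n\delta_n=\infty$. Bars denote the means (2.5) for this sequence $\{\delta_n\}$.

*Step 1: the iterates are bounded.* As in [3], for $0<s\le\xi=1-\lambda/c$, inequalities (2.3) and (1.1) give

$$
\|(1-s)(x-y)+s(Tx-Ty)\|^p\le\|x-y\|^p-s\bigl(c(1-s)-\lambda\bigr)\|(I-T)x-(I-T)y\|^p\le\|x-y\|^p. \tag{3.2}
$$

Thus $S$ and all $T_n$ are nonexpansive self-mappings of $C$, and they have the same fixed points as $T$. Fix $w\in\mathrm{Fix}(T)$. Then

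$$
\|x_{n+1}-w\|\le\alpha_n\|x_n-w\|+(1-\alpha_n)\|y_n-w\|\le(1-2\delta_n)\|x_n-w\|+2\delta_n\frac{\|f(w)-w\|}{1-k}. \tag{3.3}
$$

By induction $\{x_n\}$ is bounded, and hence so is $\{f(x_n)\}$.

*Step 2: the residuals $r_n=\|x_n-Sx_n\|^p$ satisfy $\bar r_n\to0$.* By (i) and (iii), the numbers $\tau_n=(1-\alpha_n)\xi_n/\xi\in(0,1)$ are bounded away from $0$ and $1$. Since $(1-\alpha_n)\|T_ny_n-T_nx_n\|\le(1-\alpha_n)\beta_n\|f(x_n)-x_n\|=O(\delta_n)$, we have

$$
x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_nx_n+O(\delta_n)=(1-\tau_n)x_n+\tau_nSx_n+O(\delta_n). \tag{3.4}
$$

The function $\|\cdot\|^p$ is Lipschitz on bounded sets, $\{a_n(w)\}$ is bounded, and $\|Sx_n-w\|\le\|x_n-w\|$. So (2.3) yields a constant $K$ such that

$$
a_{n+1}(w)\le(1-\delta_n)a_n(w)+K\delta_n-c\,\tau_n(1-\tau_n)r_n. \tag{3.5}
$$

Let $L>0$. For large $n$ we have $c\,\tau_n(1-\tau_n)\ge L\delta_n$, so Lemma 2.3 gives $0\le a_n(w)\le K-L\bar r_n+o(1)$. Therefore $\limsup_n\bar r_n\le K/L$ for every $L>0$.

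*Step 3: choice of the limit.* Define

$$
\Phi(z)=\limsup_{n\to\infty}\bar a_n(z),\qquad z\in C. \tag{3.6}
$$

This function is finite, and $\Phi^{1/p}$ is $1$-Lipschitz by Minkowski's inequality for finite weighted sums. Apply (2.3) with $s=1/2$ to $x_n-z$ and $x_n-z'$, and take means and upper limits. This gives

$$
\frac c4\|z-z'\|^p\le\frac{\Phi(z)+\Phi(z')}{2}-\inf_C\Phi,\qquad z,z'\in C. \tag{3.7}
$$

Hence minimizing sequences are Cauchy, and $\Phi$ has exactly one minimizer $q\in C$. Since $\|x_n-Sq\|\le\|x_n-Sx_n\|+\|x_n-q\|$, Minkowski's inequality also gives

$$
\bar a_n(Sq)^{1/p}\le\bar r_n^{\,1/p}+\bar a_n(q)^{1/p}.
$$

By Step 2, $\Phi(Sq)\le\Phi(q)$. Thus $Sq=q$, that is, $q\in\mathrm{Fix}(T)$.

*Step 4: $x_n\to q$.* Let $v=f(q)-q$, and let $\omega$ be as in Lemma 2.2 for $B=\{x_n-q:n\ge1\}$. Fix $t\in(0,1)$, so that $q+tv\in C$. Write $a_n=a_n(q)$ and $b_n=a_n(q+tv)$. Since $\beta_n\to0$, for large $n$ the right side of the identity

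$$
y_n-q=\Bigl(1-\beta_n-\frac{\beta_n}{t}\Bigr)(x_n-q)+\frac{\beta_n}{t}(x_n-q+tv)+\beta_n\bigl(f(x_n)-f(q)\bigr) \tag{3.8}
$$

is a convex combination. We have $\|x_n-q+tv\|^p\le2a_n-b_n+t\omega(t)$ by (2.4), and $\|f(x_n)-f(q)\|^p\le ka_n$. Convexity of $\|\cdot\|^p$ therefore gives

$$
\|y_n-q\|^p\le a_n+\frac{\beta_n}{t}\bigl[(1-2\kappa t)a_n-b_n+t\omega(t)\bigr]. \tag{3.9}
$$

As $T_n$ is nonexpansive and fixes $q$, it follows that, for large $n$,

$$
a_{n+1}\le\alpha_na_n+(1-\alpha_n)\|y_n-q\|^p\le(1-\delta_n)a_n+\delta_n\,\frac{(1-\kappa t)a_n-b_n+t\omega(t)}{\kappa t}. \tag{3.10}
$$

Lemma 2.3 turns this into

$$
\kappa t\,a_n+\bar b_n\le(1-\kappa t)\,\bar a_n+t\omega(t)+o(1)\qquad(n\to\infty), \tag{3.11}
$$

for each fixed $t\in(0,1)$. Both terms on the left are nonnegative, and we use them in turn.

Keep only $\bar b_n$ and take upper limits. By the minimality of $q$,

$$
\Phi(q)\le\Phi(q+tv)\le(1-\kappa t)\Phi(q)+t\omega(t).
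$$

So $\kappa\Phi(q)\le\omega(t)$. Letting $t\downarrow0$ gives $\Phi(q)=0$, that is, $\bar a_n\to0$.

Now keep only $\kappa t\,a_n$ in (3.11). We obtain $\kappa\limsup_na_n\le\omega(t)$, and letting $t\downarrow0$ gives $\|x_n-q\|\to0$. $\square$

Taking $f$ constant recovers [4, Corollary 3.2].

**Corollary 3.2.** *Under the assumptions of Theorem 3.1 on $E$, $C$, $T$, and the parameters, for all $u,x_1\in C$ the sequence*

$$
x_{n+1}=\alpha_nx_n+(1-\alpha_n)T_n\bigl(\beta_nu+(1-\beta_n)x_n\bigr) \tag{3.12}
$$

*converges in norm to a point of $\mathrm{Fix}(T)$.*

*Remark 3.3.* Theorem 3.1 relates to earlier results as follows.

1. It contains [4, Theorem 3.1], with (iii) read as explained in Remark 3.4. It omits the fixed point property of $C$ and the condition $|\xi_{n+1}-\xi_n|\to0$. For related schemes, conditions of the latter kind were already removed in [11, 12].
2. The results of [12] also cover some spaces that are not uniformly convex, and they describe the limit by a sunny nonexpansive retraction. Neither point is part of the theorem of [4], and neither is claimed here.

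*Remark 3.4.* In [4], the bound in (iii) is printed as $0<\inf_n\xi_n\le\xi$. The proof there uses $\xi_n\le\xi$ for every $n$ to make $T_n$ nonexpansive, and the statement is false if only the infimum is bounded.

To see this, take $E=C=\mathbb R$, $p=2$, $c_2=1$, $Tx=-3x$, and $\lambda=\xi=1/2$. Let $f=0$, $\alpha_n=1/4$, $\beta_n=1/(n+1)$, $\xi_1=1/2$, and $\xi_n=7/8$ for $n\ge2$. Starting from $x_1=1$, we get $x_2=-1/8$ and

$$
x_{n+1}=\Bigl(\frac14-\frac{15n}{8(n+1)}\Bigr)x_n,\qquad n\ge2.
$$

The factors are at most $-1$ and tend to $-13/8$, so $|x_n|\to\infty$.
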